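\documentclass[11pt, reqno]{amsart}
\usepackage{amsmath, amsfonts, amsthm, amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathsf{W}_1}
\newcommand{\EW}{\mathbb{E}[\mathsf{W}_1(\mu_N,\mu)]}

\title{A Short Proof of the Optimal Matching Bounds on the Boolean Cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Feng's estimates for the expected Wasserstein distance between the uniform measure on the Boolean cube and its empirical measure. Each sample point sends its mass outward along a fixed radial flow, and one variance computation gives the upper bounds in all four regimes of the sample size. No Fourier analysis or large deviation inequality is needed. For polynomial and exponential sample sizes, the same argument gives the exact second-order term.
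\end{abstract}

\maketitle

\section{Introduction}

Let $\B=\{-1,1\}^n$ carry the Hamming distance $d(x,y)=|\{i: x_i\neq y_i\}|$ and the uniform probability measure $\mu$. Draw independent points $X_1,\dots,X_N$ from $\mu$, and form the empirical measure
\begin{align}
    \mu_N=\frac1N\sum_{i=1}^N\delta_{X_i}.
\end{align}
The optimal matching problem asks for the size of $\EW$, where $\W$ is the Wasserstein-1 distance.

On the unit square, the order of the matching cost was found in \cite{AKT84}. The PDE approach of \cite{CLPS14, AST19} and the Fourier proof of \cite{BL21} came later. Higher dimensions and general metric spaces are treated in \cite{Tal92, FG15, WB19}. On the Boolean cube the dimension grows with the sample size, and Feng \cite[Theorem 1.1]{Fen25} proved the following theorem.

Throughout, logarithms are natural and $H(x)=-x\log x-(1-x)\log(1-x)$. Non-integer values of $N$ may be rounded in either direction.

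\begin{theorem}[Feng]\label{main}
If $N=n^\alpha$ with $\alpha\geq2$, then
\begin{align}\label{small}
    \sqrt{\frac{\alpha-2}{4}}\leq\liminf_n\frac{\frac n2-\EW}{\sqrt{n\log n}}
    \leq\limsup_n\frac{\frac n2-\EW}{\sqrt{n\log n}}\leq\sqrt{\frac{\alpha+1}{2}}.
\end{align}
If $N=e^{\lambda n}$ with $0<\lambda<\log2$, let $r^*\in(0,\frac12)$ solve $H(r^*)=\log 2-\lambda$ and put $L=\log\frac{1-r^*}{r^*}$. Then
\begin{align}\label{inter}
    -\frac1L\leq\liminf_n\frac{\EW-r^*n}{\log n}
    \leq\limsup_n\frac{\EW-r^*n}{\log n}\leq\frac{3.5}{L}.
\end{align}
If $N=c2^n$ with $c>0$ fixed, then
\begin{align}\label{large}
    e^{-c}\leq\liminf_n\EW\leq\limsup_n\EW\leq\frac1{\sqrt{2c}}.
\end{align}
If $N=c(n)2^n$ with $c(n)\to\infty$, then
\begin{align}\label{verylarge}
    \frac1{\sqrt{2\pi}}\leq\liminf_n\sqrt{c(n)}\,\EW
    \leq\limsup_n\sqrt{c(n)}\,\EW\leq\frac{\sqrt2}{2}.
\end{align}
\end{theorem}

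The only earlier proof that we know is the one in \cite{Fen25}, and it has two separate mechanisms for bounding $\EW$ from above. For \eqref{small}, \eqref{large} and \eqref{verylarge}, it uses the Fourier expansion, influences and the noise operator, with the noise level optimized in \eqref{small}. For \eqref{inter}, it smooths over Hamming balls and proves a large deviation bound.

We replace both by one elementary argument. Let each sample point spread its mass over the whole cube along a radial flow, ignoring the other points. On a fixed edge, the $N$ contributions are independent and symmetric. We bound those from nearby points by their absolute values, and the rest by their variance. The result is Lemma \ref{key}, and the four regimes correspond to choices of its parameters. It gives \eqref{small} and \eqref{inter} in the following stronger form.

\begin{theorem}\label{sharp}
If $N=n^\alpha$ with $\alpha\geq\frac12$, then
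\begin{align}\label{smallsharp}
    \EW=\frac n2-\sqrt{\frac\alpha2\,n\log n}+O(\sqrt n).
\end{align}
If $N=e^{\lambda n}$ with $0<\lambda<\log 2$, then
\begin{align}\label{intersharp}
    \EW=r^*n+\frac{\log n}{2L}+O(1).
\end{align}
The implied constants depend only on $\alpha$ and $\lambda$, respectively.
\end{theorem}

Several ideas in the proof are borrowed. Bounding $\W$ by the cost of a flow is Beckmann's formulation of optimal transport; see \cite[Section 6.3]{PC19}. Our flow is the electrical current from a point to $\mu$, found by the classical symmetry argument for a cube of resistors. Adding such currents is a discrete form of the Poisson equation method of \cite{CLPS14, AST19}. Paying in full for short scales and using a variance on long scales is the pattern of the multiscale bounds in \cite{FG15, WB19}. What we add is the observation that on the cube this current, truncated edge by edge, is accurate in all four regimes at once.

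We claim no novelty for the lower bounds, which are the volume and total variation arguments of \cite{Fen25}. We run the first through the mean distance to the nearest sample point. In coding theory this is the average distortion of a random code (see, for example, \cite{RM25}), and a correction $\frac12\log n$ as in \eqref{intersharp} is familiar there \cite{ZYW97, KV12}. That problem does not require the points to receive equal masses, so it bounds $\W$ only from below.

Section 2 constructs the flow and proves Lemma \ref{key}. Section 3 deduces \eqref{large} and \eqref{verylarge}, Section 4 deduces \eqref{smallsharp} and \eqref{small}, and Section 5 deduces \eqref{intersharp} and \eqref{inter}. Section 6 has closing remarks. Beyond calculus and basic probability, we use only Kantorovich duality, Stirling's formula and the central limit theorem.

\section{Preliminary}

\subsection{Wasserstein distance}
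For probability measures $\nu,\nu'$ on $\B$, the distance $\W(\nu,\nu')$ is the least value of $\E[d(X,Y)]$ over all couplings of $X\sim\nu$ and $Y\sim\nu'$. We use it only through Kantorovich duality \cite[Chapter 5]{Vil09}:
\begin{align}\label{dual}
    \W(\mu_N,\mu)=\sup_{f:\,1\text{-Lipschitz}}\left(\int f\,d\mu-\int f\,d\mu_N\right).
\end{align}

\subsection{The radial flow}
Let $\mathcal E$ be the set of the $n2^{n-1}$ edges of the cube, each with a fixed orientation $e=(u,v)$. Put $d(x,e)=\min\{d(x,u),d(x,v)\}$. This counts the disagreements between $x$ and $u$ among the $n-1$ coordinates that $u$ and $v$ share. Define
\begin{align*}
    b_k=\frac1{2^n}\binom nk,\qquad t_k=\sum_{j>k}b_j,\qquad q_k=\frac1{2^{n-1}}\binom{n-1}k.
\end{align*}
Thus $b_k$ is the fraction of points at distance $k$ from a given point, and $t_k$ is the fraction farther away. The number $q_k$ is both the fraction of edges at distance $k$ from a given point and the fraction of points at distance $k$ from a given edge.

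To turn $\delta_x$ into $\mu$, a mass $t_k$ must pass from the sphere of radius $k$ around $x$ to the sphere of radius $k+1$. We share it equally among the edges between these spheres. After multiplication by $|\mathcal E|$, the signed amount on $e=(u,v)$ is
\begin{align*}
    J_x(e)=\big(d(x,v)-d(x,u)\big)\,\frac{t_k}{q_k},\qquad\text{where } k=d(x,e).
\end{align*}
The first factor is $1$ if $e$ points away from $x$, and $-1$ otherwise.

\begin{lemma}\label{flow}
For every $x\in\B$ and $f:\B\to\mathbb R$,
\begin{align*}
    \int f\,d\mu-f(x)=\frac1{|\mathcal E|}\sum_{e=(u,v)\in\mathcal E}J_x(e)\big(f(v)-f(u)\big).
\end{align*}
\end{lemma}

\begin{proof}
Let $a_k$ be the average of $f$ on the sphere of radius $k$ around $x$. The $q_k|\mathcal E|$ edges with $d(x,e)=k$ join this sphere to the next one. Every point of the inner sphere lies on $n-k$ of them, and every point of the outer sphere lies on $k+1$ of them. So these edges contribute $t_k(a_{k+1}-a_k)$ to the right side. Summing over $k$ gives
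\[
    \sum_{k=0}^{n-1}t_k(a_{k+1}-a_k)=\sum_{j=0}^n b_j(a_j-a_0)=\int f\,d\mu-f(x).\qedhere
\]
\end{proof}

The flow weakens with the distance from $x$. Indeed, the derivative of $\sum_{j>k}\binom njz^j(1-z)^{n-j}$ telescopes to $n\binom{n-1}kz^k(1-z)^{n-1-k}$, so
\begin{align*}
    \frac{t_k}{q_k}=n2^{n-1}\int_0^{1/2}z^k(1-z)^{n-1-k}\,dz.
\end{align*}
This decreases in $k$ because $z\leq1-z$. Since $t_k$ also decreases and is at most $1$, we have
\begin{align}\label{mono}
    \frac{t_k^2}{q_k}\leq\frac1{q_s}\qquad\text{for }0\leq s\leq k\leq n-1.
\end{align}

\subsection{From the flow to the matching distance}
We now average the flows of the sample points.

\begin{lemma}\label{key}
For all $N\geq1$ and all integers $0\leq r\leq s\leq n-1$,
\begin{align*}
    \sum_{k=0}^{n-1}t_k^N\;\leq\;\EW\;\leq\; r+\left(\sum_{k=r}^{s-1}\frac1{Nq_k}+\frac n{Nq_s}\right)^{1/2}.
\end{align*}
\end{lemma}

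\begin{proof}
For the lower bound, take $f(y)=\min_i d(y,X_i)$ in \eqref{dual}. This function vanishes on the sample, and $\E[f(y)]=\sum_k\mathbb P(f(y)>k)=\sum_k t_k^N$ for every $y$.

For the upper bound, average Lemma \ref{flow} over $x=X_1,\dots,X_N$. A 1-Lipschitz function changes by at most $1$ along an edge, so \eqref{dual} gives
\begin{align}\label{cost}
    \W(\mu_N,\mu)\leq\frac1{|\mathcal E|}\sum_{e\in\mathcal E}\left|\frac1N\sum_{i=1}^NJ_{X_i}(e)\right|.
\end{align}
Fix $e=(u,v)$ and write $J_{X_i}(e)=Y_i+Z_i$, where $Y_i=J_{X_i}(e)$ if $d(X_i,e)<r$, and $Y_i=0$ otherwise. Since $d(X_i,e)=k$ with probability $q_k$,
\begin{align*}
    \E|Y_i|=\sum_{k<r}t_k\leq r,\qquad
    \E[Z_i^2]=\sum_{k=r}^{n-1}\frac{t_k^2}{q_k}\leq\sum_{k=r}^{s-1}\frac1{q_k}+\frac n{q_s},
\end{align*}
where the last step is \eqref{mono}. Flipping the coordinate of $X_i$ in which $u$ and $v$ differ preserves $d(X_i,e)$ and reverses the sign of $J_{X_i}(e)$. Hence the independent variables $Z_i$ have mean zero, and
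\begin{align*}
    \E\left|\frac1N\sum_{i=1}^N(Y_i+Z_i)\right|\leq\E|Y_1|+\left(\frac{\E[Z_1^2]}N\right)^{1/2}.
\end{align*}
Taking expectations in \eqref{cost} finishes the proof.
\end{proof}

\section{For (very) large size $N$}

\begin{proof}[Proof of \eqref{large} and \eqref{verylarge}]
Put $m=N/2^n$. For $n\geq3$, Lemma \ref{key} with $r=0$ and $s=2$ gives
\begin{align*}
    \EW\leq\frac1{\sqrt{2m}}\left(1+\frac1{n-1}+\frac{2n}{(n-1)(n-2)}\right)^{1/2},
\end{align*}
which proves both upper bounds. The same lemma gives $\EW\geq t_0^N=(1-2^{-n})^N$. This tends to $e^{-c}$ when $N=c2^n$, so \eqref{large} holds.

Now let $m\to\infty$. The number $S$ of sample points at a given vertex is binomial, with mean $m$ and variance $m(1-2^{-n})\to\infty$. By the Lindeberg central limit theorem, $(m-S)/\sqrt m$ converges in law to a standard Gaussian $G$. Taking for $f$ in \eqref{dual} the indicator of $\{x:\mu_N(x)<\mu(x)\}$, we get
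\begin{align*}
    \sqrt m\,\EW\geq\sqrt m\,2^n\,\E\left[\left(\frac1{2^n}-\frac SN\right)^+\right]=\E\left[\left(\frac{m-S}{\sqrt m}\right)^+\right].
\end{align*}
By Fatou's lemma, the lower limit of the right side is at least $\E[G^+]=1/\sqrt{2\pi}$.
\end{proof}

\section{For small size $N$}

Below radius $n/2$, the sums in Lemma \ref{key} are dominated by geometric series. This gives the following bound, which serves both this section and the next.

\begin{lemma}\label{geom}
For integers $0\leq r\leq s<n/2$ and $M=n/(n-2s)$,
\begin{align*}
    -M^2Nb_r\;\leq\;\EW-r\;\leq\;\left(\frac M{Nb_r}+\frac n{Nb_s}\right)^{1/2}.
\end{align*}
\end{lemma}

\begin{proof}
For $1\leq k\leq s$ we have $b_{k-1}/b_k=k/(n-k+1)\leq2s/n$, and $\sum_{j\geq0}(2s/n)^j=M$. Therefore
\begin{align*}
    \sum_{k=r}^{s-1}\frac1{b_k}\leq\frac M{b_r},\qquad\text{and}\qquad
    1-t_k=\sum_{j\leq k}b_j\leq Mb_k\quad\text{for }k\leq s.
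\end{align*}
Since $q_k=2(1-\frac kn)b_k\geq b_k$ for $k\leq s$, the first inequality and Lemma \ref{key} give the upper bound. Lemma \ref{key}, Bernoulli's inequality and two uses of the second inequality give
\[
    \EW\geq\sum_{k<r}\big(1-N(1-t_k)\big)\geq r-MN\sum_{k<r}b_k\geq r-M^2Nb_r.\qedhere
\]
\end{proof}

Write $A\asymp B$ if $A/B$ stays between two positive constants for large $n$. When $k/n$ stays in a compact subset of $(0,1)$, Stirling's formula gives
\begin{align}\label{stirling}
    b_k\asymp n^{-1/2}\,e^{-n(\log2-H(k/n))}.
\end{align}

\begin{proof}[Proof of \eqref{smallsharp} and \eqref{small}]
For large $n$, apply Lemma \ref{geom} with
\begin{align*}
    r=\left\lfloor\frac n2-\sqrt{\frac\alpha2\,n\log n}\right\rfloor,\qquad s=\left\lfloor\frac n2-\sqrt n\right\rfloor,
\end{align*}
so that $M\leq\sqrt n$. Since $\log2-H(\frac12-z)=2z^2+O(z^4)$, the exponent in \eqref{stirling} is $-\alpha\log n+o(1)$ at $k=r$ and $-2+o(1)$ at $k=s$. Hence $Nb_r\asymp n^{-1/2}$ and $Nb_s\asymp n^{\alpha-1/2}\geq1$. Both bounds in Lemma \ref{geom} are then $O(\sqrt n)$, which proves \eqref{smallsharp}.

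The ratio in \eqref{small} therefore converges to $\sqrt{\alpha/2}$, which lies between $\sqrt{(\alpha-2)/4}$ and $\sqrt{(\alpha+1)/2}$.
\end{proof}

\section{For intermediate size $N$}

\begin{proof}[Proof of \eqref{intersharp} and \eqref{inter}]
Let $\rho$ be the midpoint of $r^*$ and $\frac12$. For large $n$, apply Lemma \ref{geom} with
\begin{align*}
    r=\left\lfloor r^*n+\frac{\log n}{2L}\right\rfloor,\qquad s=\lfloor\rho n\rfloor,
\end{align*}
so that $M=O(1)$. Since $H(r^*)=\log2-\lambda$ and $H'(r^*)=L$, Taylor's theorem shows that the exponent in \eqref{stirling} is $-\lambda n+\frac12\log n+O(1)$ at $k=r$. Hence $Nb_r\asymp1$. Since $H(\rho)>H(r^*)$, the quantity $Nb_s$ grows exponentially in $n$. Both bounds in Lemma \ref{geom} are then $O(1)$, which proves \eqref{intersharp}.

The ratio in \eqref{inter} therefore converges to $1/(2L)$, which lies between $-1/L$ and $3.5/L$.
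\end{proof}

\section{Conclusion}

Theorem \ref{main} consists of four upper and four lower bounds. Seven of them come from Lemma \ref{key}, and the eighth is the central limit theorem at one vertex. The proof also shows that for $N=e^{\lambda n}$ with $0<\lambda<\log 2$, the expected matching distance exceeds the expected distance to the nearest sample point by only $O(1)$. The constants in \eqref{large} and \eqref{verylarge} are those of \cite{Fen25}, and we have not closed the gaps between them.

\begin{thebibliography}{CLPS14}

\bibitem[AKT84]{AKT84}
M.~Ajtai, J.~Koml\'os and G.~Tusn\'ady, \emph{On optimal matchings}, Combinatorica \textbf{4} (1984), 259--264.

\bibitem[AST19]{AST19}
L.~Ambrosio, F.~Stra and D.~Trevisan, \emph{A PDE approach to a 2-dimensional matching problem}, Probab. Theory Related Fields \textbf{173} (2019), 433--477.

\bibitem[BL21]{BL21}
S.~G.~Bobkov and M.~Ledoux, \emph{A simple Fourier analytic proof of the AKT optimal matching theorem}, Ann. Appl. Probab. \textbf{31} (2021), 2567--2584.

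\bibitem[CLPS14]{CLPS14}
S.~Caracciolo, C.~Lucibello, G.~Parisi and G.~Sicuro, \emph{Scaling hypothesis for the Euclidean bipartite matching problem}, Phys. Rev. E \textbf{90} (2014), 012118.

\bibitem[Fen25]{Fen25}
S.~Feng, \emph{Optimal matching problem on the Boolean cube}, arXiv:2503.16713 (2025).

\bibitem[FG15]{FG15}
N.~Fournier and A.~Guillin, \emph{On the rate of convergence in Wasserstein distance of the empirical measure}, Probab. Theory Related Fields \textbf{162} (2015), 707--738.

\bibitem[KV12]{KV12}
V.~Kostina and S.~Verd\'u, \emph{Fixed-length lossy compression in the finite blocklength regime}, IEEE Trans. Inform. Theory \textbf{58} (2012), 3309--3338.

\bibitem[PC19]{PC19}
G.~Peyr\'e and M.~Cuturi, \emph{Computational optimal transport}, Found. Trends Mach. Learn. \textbf{11} (2019), 355--607.

\bibitem[RM25]{RM25}
S.~Riasat and H.~Mahdavifar, \emph{Covering in Hamming and Grassmann spaces: new bounds and Reed--Solomon-based constructions}, arXiv:2512.22911 (2025).

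\bibitem[Tal92]{Tal92}
M.~Talagrand, \emph{Matching random samples in many dimensions}, Ann. Appl. Probab. \textbf{2} (1992), 846--856.

\bibitem[Vil09]{Vil09}
C.~Villani, \emph{Optimal transport: old and new}, Springer, 2009.

\bibitem[WB19]{WB19}
J.~Weed and F.~Bach, \emph{Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance}, Bernoulli \textbf{25} (2019), 2620--2648.

\bibitem[ZYW97]{ZYW97}
Z.~Zhang, E.-H.~Yang and V.~K.~Wei, \emph{The redundancy of source coding with a fidelity criterion. Part one: known statistics}, IEEE Trans. Inform. Theory \textbf{43} (1997), 71--91.

\end{thebibliography}

\end{document}
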